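# Rational Nested Polytopes Can Require Exponentially Many Vertices or Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested polytope problem asks for a small polytope lying between two given ones. It is the geometric form of restricted nonnegative matrix factorization, and it is known that an optimal solution may need irrational coordinates. If only vertices are counted, or only facets, then rationality costs at most a factor $d+1$ in dimension $d$. We show that the cost can be exponential when both are counted. For all large $d$ there are two rational polytopes in $\mathbb R^d$ that have a simplex over $\mathbb Q(\sqrt2)$ between them, while every rational polytope between them has $2^{\Omega(d)}$ vertices or facets. More generally, for large $d$, a solution over $\mathbb Q(\sqrt2)$ with $n$ vertices and facets has worst-case rational cost $(2n/d)^{\Theta(d)}$. In dimension five the worst-case cost is $\Theta(n^2)$.

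## 1. Introduction

Let $R\subseteq P\subseteq\mathbb R^d$ be full-dimensional polytopes with rational vertices. A polytope $K$ is *nested* if $R\subseteq K\subseteq P$. Minimizing the number of vertices of $K$ is equivalent to restricted nonnegative matrix factorization (NMF); see Gillis and Glineur [9].

Chistikov, Kiefer, Marušić, Shirmohammadi, and Worrell [3, 4] found a three-dimensional instance with a nested polytope on five vertices but no rational one. This was the first step in their solution of the Cohen–Rothblum problem [5]. Their paper [4] closes by listing three ways to measure a nested polytope: by its vertices, by its facets, or by both.

For the first two measures, the loss from insisting on rational coordinates is small. It is at most a factor $d+1$, and at most a factor $2$ if an optimal solution is defined over $\mathbb Q(\sqrt2)$, as theirs is (Proposition 2.2). This leaves the following question.

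> If some nested polytope has few vertices *and* few facets, does some rational nested polytope have few of both?

We show that the answer is no, even when the real solution is a simplex over $\mathbb Q(\sqrt2)$. For this field we determine the worst case in all large dimensions, up to a constant factor in the exponent. In dimension five we determine it up to a constant factor.

### Discussion

In the plane, rationality costs nothing [3, Theorem 8]. Shitov [15] solved the Cohen–Rothblum problem independently of [4], and went on to prove a universality theorem for NMF [14]. Dobbins, Holmsen, and Miltzow [7] gave a direct geometric proof of universality for nested polytopes. These works are the closest to ours. They show that a solution with *exactly* the least number of vertices may have to solve an arbitrary bounded polynomial system. In contrast, our construction forces a solution of the system out of every nested polytope whose vertex and facet numbers stay below an exponential bound.

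The two numbers together are a standard measure of size in convex hull computation [2]. It is known that they cannot both be small for certain polytopes, for instance centrally symmetric ones [8]. Such obstructions apply over $\mathbb R$, however, and so cannot separate $\mathbb R$ from $\mathbb Q$.

The proof has two steps. First, we let $R$ touch the boundary of $P$ in exponentially many places. A counting argument shows that a nested polytope with few vertices has many *sparse* vertices. Dually, one with few facets has many sparse facet normals, and these must be orthogonal to the sparse vertices. Second, we show that for generic data this orthogonality forces a solution of a prescribed system of bilinear equations.

Several ingredients are borrowed. Encoding variables by the positions of vertices inside faces of $P$ comes from [3, 4, 7]. The second step is a dimension count in the style of Valiant's proof that generic matrices are rigid [16]. In dimension five we pin down an irrational parameter by opposite inequalities, as in [4].

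The construction also bears on the complexity question raised in [4]. When $R$ is given by inequalities and $P$ by points, approximating the least size of a nested polytope within a factor $2^{d^{1-\varepsilon}}$ is $\exists\mathbb R$-hard under randomized reductions. All our lower bounds concern the combined measure; we claim no new separation for nonnegative rank itself.

## 2. Preliminaries

Throughout, $\mathbb F$ is a subfield of $\mathbb R$, and $[m]=\{1,\dots,m\}$. A vector is *stochastic* if it is nonnegative and its entries sum to one.

### 2.1. Nested Polytopes and Cones

The *size* of a polytope is the larger of its number of vertices and its number of facets. We write $\operatorname{size}_{\mathbb F}(R,P)$ for the least size of a nested polytope with vertices in $\mathbb F^d$. This number equals $d+1$ exactly when there is a nested simplex over $\mathbb F$.

We mostly work with full-dimensional pointed polyhedral cones $R\subseteq P\subseteq\mathbb R^{d+1}$. Suppose that a rational vector $\kappa$ is positive on $P\setminus\{0\}$. Intersecting with the hyperplane $\langle\kappa,x\rangle=1$ turns nested cones into nested polytopes and preserves the field of definition. Vertices correspond to extreme rays of $K$, and facets correspond to extreme rays of the dual cone $K^*$. Note that $P^*\subseteq K^*\subseteq R^*$.

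We use two elementary facts. First, if a vector over $\mathbb F$ is a nonnegative combination of vectors over $\mathbb F$, then the coefficients can be chosen in $\mathbb F_+$. Second,

$$
x,\ p-x\in K,\qquad y,\ p^*-y\in K^*,\qquad \langle p^*,p\rangle=0\quad\Longrightarrow\quad\langle y,x\rangle=0, \tag{1}
$$

because $0\le\langle y,x\rangle\le\langle p^*,p\rangle$.

### 2.2. Rational Thickening

Let $U(v)$ be the smallest subspace that contains $v$ and is spanned by rational vectors. A rational vector orthogonal to $v$ is orthogonal to all of $U(v)$.

**Lemma 2.1.** *Let the extreme rays of $K$ be spanned by $v_1,\dots,v_n$, and let $Y\subseteq K^*$ be a finite set of rational vectors. There are rational simplicial cones $C(v_i)$ with $v_i\in C(v_i)\subseteq U(v_i)$ such that:*

- *each $y\in Y$ vanishes on $C(v_i)$ if $\langle y,v_i\rangle=0$, and is positive on $C(v_i)\setminus\{0\}$ otherwise;*
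- *the cone $K^+=\sum_iC(v_i)$ is pointed.*

*Proof.* Add to $Y$ a rational interior point of $K^*$. The vector $v_i$ is a positive combination of a basis of $U(v_i)$ whose members are arbitrarily close to $v_i$. This is an open condition, so the basis can be chosen rational. Let it generate $C(v_i)$. If it is close enough to $v_i$, the first property holds. The added vector then gives the second. ∎

We call $K^+$ a *thickening* of $K$ with respect to $Y$. The following upper bounds are elementary.

**Proposition 2.2.** *Let $R\subseteq P\subseteq\mathbb R^d$ be rational, and put $D=\min\{[\mathbb F:\mathbb Q],\,d+1\}$. If a nested polytope over $\mathbb F$ has $n$ vertices, then some rational nested polytope has at most $Dn$ vertices. The same holds for facets. Consequently, $\operatorname{size}_{\mathbb F}(R,P)\le n$ implies*

$$
\operatorname{size}_{\mathbb Q}(R,P)\le(3Dn/d)^d
\qquad\text{and}\qquad
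\operatorname{size}_{\mathbb Q}(R,P)=O_d\big(n^{\lfloor d/2\rfloor}\big)\quad(d\ge2).
$$

*Proof.* Expanding $v\in\mathbb F^{d+1}$ in a $\mathbb Q$-basis of $\mathbb F$ shows that $\dim U(v)\le D$. Thicken the nested cone with respect to the facet normals of $P$. The result is nested and has at most $Dn$ extreme rays. For facets, apply this to the dual cones.

A $d$-polytope with at most $Dn$ vertices has at most $\binom{Dn}{d}\le(3Dn/d)^d$ facets. By the Upper Bound Theorem [12], it has $O_d(n^{\lfloor d/2\rfloor})$ facets. ∎

## 3. Main Results

Both upper bounds in Proposition 2.2 are essentially attained.

**Theorem 3.1.** *For all $d\ge176$ and $n>d$ there are rational polytopes $R\subseteq P\subseteq\mathbb R^d$ such that*

$$
\operatorname{size}_{\mathbb Q(\sqrt2)}(R,P)\le n
\qquad\text{and}\qquad
\operatorname{size}_{\mathbb Q}(R,P)\ge\max\{2,\,n/d\}^{\lfloor d/176\rfloor}.
$$

*For $n=d+1$, one can also require that $R$ has at most $2(d+1)$ facets and $P$ has at most $2(d+1)$ vertices.*

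Since $\max\{2,n/d\}\ge\sqrt{2n/d}$, the worst case over $\mathbb Q(\sqrt2)$ is $(2n/d)^{\Theta(d)}$ for $d\ge176$. If also $n\ge d^2$, the worst case over $\mathbb R$ is $n^{\Theta(d)}$.

**Theorem 3.2.** *For every $t\ge1$ there are rational polytopes $R\subseteq P\subseteq\mathbb R^5$ such that*

$$
\operatorname{size}_{\mathbb Q(\sqrt2)}(R,P)\le4t+8
\qquad\text{and}\qquad
\operatorname{size}_{\mathbb Q}(R,P)\ge t^2/2 .
$$

Thus the worst case in dimension five is $\Theta(n^2)$, both over $\mathbb Q(\sqrt2)$ and over $\mathbb R$. We prove Theorem 3.2 in Section 5. Theorem 3.1 follows from a more general statement.

### 3.1. Bilinear Systems

A *system* is a tuple $\Phi=(\Phi_1,\dots,\Phi_q)$ of integer $a\times a$ matrices, with $q\ge1$. It is *solvable over $\mathbb F$* if there are nonzero $\xi,\eta\in\mathbb F_+^a$ such that

$$
\eta^\top\Phi_e\,\xi=0\qquad\text{for all }e\in[q].
$$

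It is *admissible* if some nonzero nonnegative matrix $X$ satisfies $\sum_{\alpha,\beta}X_{\beta\alpha}(\Phi_e)_{\beta\alpha}=0$ for all $e$. A system that is solvable over $\mathbb R$ is admissible, with $X=\eta\xi^\top$.

**Proposition 3.3.** *Let $\Phi$ be admissible and let $k\ge1$. Let either $(g,t)=(4,2)$, or $g=3$ and $t\ge2$. Put $m=2ak$ and $r=(2q+1)m$, choose any $N\ge2am$, and set*

$$
d=2gr+N,\qquad \nu=4tr+N+1 .
$$

*There are rational polytopes $R\subseteq P\subseteq\mathbb R^d$, where $R$ has at most $a\nu$ facets and $P$ has at most $a\nu$ vertices, such that for every $\mathbb F$:*

1. *if $\Phi$ is solvable over $\mathbb F$, then $\operatorname{size}_{\mathbb F}(R,P)\le\nu$;*
2. *if $\Phi$ is not solvable over $\mathbb F$, then $\operatorname{size}_{\mathbb F}(R,P)\ge t^k$.*

For $(g,t)=(4,2)$ we have $\nu=d+1$, so part 1 provides a simplex.

*Proof of Theorem 3.1.* Take $a=q=2$ and the system

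$$
\eta_1\xi_2-\eta_2\xi_1=0,\qquad \eta_1\xi_1-2\eta_2\xi_2=0 .
$$

It says that $\eta$ is proportional to $\xi$ and that $\xi_1^2=2\xi_2^2$. Hence it is solvable over $\mathbb Q(\sqrt2)$ but not over $\mathbb Q$. Let $k=\lfloor d/176\rfloor$. Then $r=20k$, and any $N\ge16k$ is allowed.

If $n<2d$, take $(g,t)=(4,2)$ and $N=d-160k$. Then $\nu=d+1\le n$, and the lower bound is $2^k$.

If $n\ge2d$, take $g=3$, $N=d-120k$, and $t=\lceil(n-d)/(80k)\rceil$. Since $80k\le d/2$, we have $t\ge2(n-d)/d\ge n/d\ge2$. Moreover,

$$
\nu=80tk+d-120k+1\le n-40k+1\le n .
$$

The lower bound is $t^k\ge(n/d)^k$. ∎

Appendix A derives the following further consequences.

**Corollary 3.4.** *Fix $0<\varepsilon<1$.*

1. *For every real algebraic number $\gamma$ and every $k\ge1$, there is a rational pair $R\subseteq P$ in dimension $O_\gamma(k)$ with the following property. If $\gamma\in\mathbb F$, there is a nested simplex over $\mathbb F$. Otherwise $\operatorname{size}_{\mathbb F}(R,P)\ge2^k$.*
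2. *Let $R$ be given by inequalities and $P$ as a convex hull, with the promise that $R\subseteq P$. It is $\exists\mathbb R$-hard, under randomized polynomial-time reductions, to distinguish*
$$\operatorname{size}_{\mathbb R}(R,P)=d+1\quad\text{from}\quad\operatorname{size}_{\mathbb R}(R,P)\ge2^{d^{1-\varepsilon}}(d+1).$$
3. *Hilbert's tenth problem over $\mathbb Q$ is computably reducible to the same promise problem for $\operatorname{size}_{\mathbb Q}$.*

A recent preprint [13] shows that no algorithm decides whether an integer polynomial has a rational zero. Given that result, the problem in part 3 is undecidable. Nothing else in this paper depends on it.

## 4. Proof of Proposition 3.3

We build $R$ and $P$ from a product cone and two families of shears. Two shears commute whenever their parameters solve $\Phi$, and in that case they carry the product cone to a nested cone. The main work is the converse.

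### 4.1. The Geometry of the Construction

#### The product cone

Let $\Pi\subseteq\mathbb R^g$ be the cone generated by

$$
\pi_s=(1,s,\dots,s^{g-1}),\qquad s\in\{\pm1,\dots,\pm t\}.
$$

For $g=3$ this is the cone over a $2t$-gon. For $(g,t)=(4,2)$ it is simplicial. In both cases it has $2t$ extreme rays and $2t$ facets. Let $\omega\in\mathbb R^g$ be the second unit vector, so that $\langle\omega,\pi_s\rangle=s$.

Let $\Delta$ be the simplicial cone of all $(\tau,z)\in\mathbb R\times\mathbb R^N$ with $\tau+z_\mu\ge0$ for all $\mu$ and $\tau-\sum_\mu z_\mu\ge0$. The point $(1,0)$ is interior to both $\Delta$ and $\Delta^*$. Hence $\tau>0$ on all nonzero vectors of either cone.

Write points of $\mathbb R^{d+1}$ as $(u,\tau,z,w)$, where $u=(u_1,\dots,u_r)$ and $w=(w_1,\dots,w_r)$ lie in $(\mathbb R^g)^r$. The cone

$$
K_0=\Pi^r\times\Delta\times(\Pi^*)^r
$$

has $\nu$ extreme rays and $\nu$ facets.

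#### The shears

Put $h=2m$. The construction depends on *data*: vectors $b_j\in\mathbb Z^h$ for $j\in[r]$, and vectors $c_{ie}\in\mathbb Z^h$ for $i\in[r]$ and $e\in[q]$. We choose them in Section 4.3.

Identify the $a\times h$ matrices with the first $ah$ coordinates of $\mathbb R^N$. Define linear maps $\Gamma_j,\Lambda_i\colon\mathbb R^a\to\mathbb R^N$ by

$$
\Gamma_j(\xi)=\xi\,b_j^\top,\qquad \Lambda_i(\eta)=\sum_e\Phi_e^\top\eta\,c_{ie}^\top .
$$

Then

$$
\langle\Lambda_i(\eta),\Gamma_j(\xi)\rangle=\sum_e(\eta^\top\Phi_e\xi)\,\langle c_{ie},b_j\rangle. \tag{2}
$$

Since $r-m+1=qh+1$, we also have:

> **(D)** Any $r-m+1$ of the maps $\Gamma_j$ are linearly dependent over $\mathbb Q$. The same holds for the maps $\Lambda_i$.

For stochastic $\xi,\eta\in\mathbb R^a$, define linear automorphisms $A_\xi$ and $B_\eta$ of $\mathbb R^{d+1}$ by

$$
A_\xi\colon\ z\mapsto z+\sum_j\langle\omega,u_j\rangle\,\Gamma_j(\xi),
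\qquad
B_\eta\colon\ w_i\mapsto w_i-\langle\Lambda_i(\eta),z\rangle\,\omega\quad(i\in[r]),
$$

with all other coordinates fixed. Their inverses are obtained by reversing the signs. A direct computation shows that the commutator $A_\xi B_\eta A_\xi^{-1}B_\eta^{-1}$ fixes $u,\tau,z$ and acts on $w$ by

$$
w_i\mapsto w_i+\sum_j\langle\omega,u_j\rangle\,\langle\Lambda_i(\eta),\Gamma_j(\xi)\rangle\,\omega. \tag{3}
$$

#### The inner and outer cones

Let $\delta_1,\dots,\delta_a$ be the unit vectors of $\mathbb R^a$, and abbreviate $A_\alpha=A_{\delta_\alpha}$ and $B_\beta=B_{\delta_\beta}$. Define

$$
P=\sum_{\alpha,\beta}A_\alpha B_\beta K_0,\qquad R=\bigcap_{\alpha,\beta}B_\beta A_\alpha K_0 .
$$

Applying $A_\alpha B_\beta$ to the generators of $K_0$ shows that $P$ is generated by the following rational vectors. Coordinates that are not mentioned are zero.

- **(P1)** For some $j,s,\alpha$: $u_j=\pi_s$ and $z=s\,\Gamma_j(\delta_\alpha)$.
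- **(P2)** For some $\beta$: $(\tau,z)$ generates an extreme ray of $\Delta$, and $w_i=-\langle\Lambda_i(\delta_\beta),z\rangle\omega$ for all $i$.
- **(P3)** For some $i$: $w_i$ generates an extreme ray of $\Pi^*$.

A point lies in $R$ exactly when, for all $i,j,\alpha,\beta$,

$$
u_j\in\Pi,\qquad
\Big(\tau,\ z-\sum_{j'}\langle\omega,u_{j'}\rangle\Gamma_{j'}(\delta_\alpha)\Big)\in\Delta,\qquad
w_i+\langle\Lambda_i(\delta_\beta),z\rangle\omega\in\Pi^*. \tag{4}
$$

Reading off the normals in (4) gives a symmetry that we use repeatedly:

> **(S)** The cone $R^*$ is generated by the list (P1)–(P3) with $u$ and $w$ exchanged, $\Gamma$ and $\Lambda$ exchanged, and $\Delta$ replaced by $\Delta^*$.

Each list has at most $a\nu$ members, as the proposition requires.

Let $\bar\pi=\sum_s\pi_s$. It is interior to $\Pi$ and satisfies $\langle\omega,\bar\pi\rangle=0$. By (4), the point with $u_j=\bar\pi$, $\tau=1$, $z=0$, and $w_i=(1,0,\dots,0)$ for all $i,j$ is interior to $R$. By (S), exchanging $u$ and $w$ in this point gives an interior point $\kappa$ of $P^*$. Thus $R$ is full-dimensional and $P$ is pointed.

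It remains to check that $R\subseteq P$. Scale the matrix $X$ from the definition of admissibility so that its entries sum to one. By (2) and (3), every $v\in\mathbb R^{d+1}$ satisfies

$$
v=\sum_{\alpha,\beta}X_{\beta\alpha}\,A_\alpha B_\beta\big(A_\alpha^{-1}B_\beta^{-1}v\big).
$$

If $v\in R$, each vector in parentheses lies in $K_0$, and so $v\in P$.

### 4.2. Solvable Systems

Let $\xi,\eta\in\mathbb F_+^a$ solve $\Phi$, and scale them to be stochastic. By (2) and (3), the shears $A_\xi$ and $B_\eta$ commute. Put

$$
K=A_\xi B_\eta K_0=B_\eta A_\xi K_0 .
$$

Since $A_\xi B_\eta=\sum_{\alpha,\beta}\xi_\alpha\eta_\beta A_\alpha B_\beta$, we have $K\subseteq P$. Likewise, $A_\xi^{-1}B_\eta^{-1}=\sum_{\alpha,\beta}\xi_\alpha\eta_\beta A_\alpha^{-1}B_\beta^{-1}$ maps $R$ into $K_0$, so $R\subseteq K$.

The cone $K$ is defined over $\mathbb F$ and is linearly isomorphic to $K_0$. This proves Proposition 3.3(1), for every choice of data.

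### 4.3. Unsolvable Systems

A *staircase* is a family of vectors $\xi_{lj}\in\mathbb C^a$, for $l\in[m]$ and $j\in[r]$, together with *pivots* $j_1,\dots,j_m\in[r]$, such that for each $l$:

- fewer than $k$ of the vectors $\xi_{l1},\dots,\xi_{lr}$ are nonzero;
- $\xi_{lj_l}\ne0$, and $\xi_{lj}=0$ for $j\in\{j_1,\dots,j_{l-1}\}$.

In particular, the pivots are distinct.

**Lemma 4.1.** *Let $K$ be a nested cone over $\mathbb F$ with fewer than $t^k$ extreme rays. There is a staircase $(\xi_{lj})$, with each $\xi_{lj}$ in $\mathbb F_+^a\cup(-\mathbb F_+^a)$, such that for every $l$ there are vectors of the form*

$$
x_l=\Big(*,\ 0,\ \sum_j\Gamma_j(\xi_{lj}),\ 0\Big),\qquad p_l=(*,0,0,0)
$$

*with $x_l\in K$ and $p_l-x_l\in K$.*

*Dually, if $K$ has fewer than $t^k$ facets, there is a staircase $(\eta_{li})$ of the same kind, and there are vectors*

$$
y_l=\Big(0,\ 0,\ \sum_i\Lambda_i(\eta_{li}),\ *\Big),\qquad p_l^*=(0,0,0,*)
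$$

*with $y_l\in K^*$ and $p_l^*-y_l\in K^*$.*

Now consider two staircases $(\xi_{lj})$ and $(\eta_{l'i})$, with pivots $j_l$ and $i_{l'}$, and the $m^2$ equations

$$
\sum_{i,j,e}\big(\eta_{l'i}^\top\Phi_e\,\xi_{lj}\big)\,\langle c_{ie},b_j\rangle=0\qquad(l,l'\in[m]). \tag{5}
$$

Call the data *good* if, whenever two staircases satisfy (5), there are $l,l'$ such that

$$
\eta_{l'i_{l'}}^\top\Phi_e\,\xi_{lj_l}=0\qquad\text{for all }e\in[q]. \tag{6}
$$

**Lemma 4.2.** *There is a nonzero polynomial in the entries of the data, of degree at most $4^{m^2}r^{2km}$, that vanishes on all data that are not good. In particular, good integer data exist.*

The two lemmas finish the argument.

*Proof of Proposition 3.3(2).* Choose good data, and suppose that a nested cone over $\mathbb F$ has size less than $t^k$. Apply both halves of Lemma 4.1. Since $\langle p^*_{l'},p_l\rangle=0$, implication (1) gives $\langle y_{l'},x_l\rangle=0$ for all $l,l'$. By (2), these are the equations (5).

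Hence some pair of pivot vectors satisfies (6). Both vectors are nonzero and, up to sign, lie in $\mathbb F_+^a$. Thus $\Phi$ is solvable over $\mathbb F$. ∎

#### Proof of Lemma 4.1

By (S), it suffices to prove the first half.

The *support* of a vector $(u,\tau,z,w)$ is the set $\{j:u_j\ne0\}$. Given labels $(s_1,\dots,s_r)\in[t]^r$, call the vector *aligned* if each $u_j$ is a nonnegative multiple of $\pi_{s_j}$ or of $\pi_{-s_j}$.

A vector whose support has at least $k$ elements is aligned for at most a fraction $t^{-k}$ of all label choices. Since $K$ has fewer than $t^k$ extreme rays, we can fix labels such that

$$
\text{every aligned extreme ray of }K\text{ has support of size less than }k. \tag{7}
$$

We construct the staircase one step at a time. Suppose that $j_1,\dots,j_{l-1}$ have been chosen, where $l\le m$. By (D), there is a nonzero $\lambda\in\mathbb Q^r$ that vanishes at these indices and satisfies $\sum_j\lambda_j\Gamma_j=0$.

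Let $\sigma_j=s_j$ if $\lambda_j\ge0$, and $\sigma_j=-s_j$ otherwise. Define

$$
p_l=(u,0,0,0),\qquad u_j=(\lambda_j/\sigma_j)\,\pi_{\sigma_j}.
$$

Then $u_j\in\Pi$ and $\langle\omega,u_j\rangle=\lambda_j$. By (4), $p_l\in R\subseteq K$.

Write $p_l$ as a sum of nonzero vectors over $\mathbb F$ that lie on extreme rays of $K$. Expand each summand as a nonnegative $\mathbb F$-combination of the generators of $P$. Only certain generators can occur:

- The $\tau$-coordinate of $p_l$ is zero, so no generator (P2) occurs.
- Its $w$-coordinate is zero and $\Pi^*$ is pointed, so no generator (P3) occurs either.
- Each $u_j$ is zero or lies on the extreme ray of $\Pi$ through $\pi_{\sigma_j}$. So a generator (P1) occurs only if $\lambda_j\ne0$ and $s=\sigma_j$.

Let $x_l$ be any one summand. Let $\gamma_j\in\mathbb F_+^a$ list its coefficients on the generators (P1) with index $j$, and put $\xi_{lj}=\sigma_j\gamma_j$. Then $x_l$ has the required form, and $p_l-x_l\in K$.

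The support of $x_l$ is $\{j:\xi_{lj}\ne0\}$. This set is nonempty and avoids $j_1,\dots,j_{l-1}$. Since $x_l$ is aligned, the set has fewer than $k$ elements by (7). Choose any element of it as $j_l$. ∎

#### Proof of Lemma 4.2

Regard the entries of the data as $T$ complex variables. Fix the pivots of both staircases, and also the positions of their nonzero vectors. There are at most $r^{2km}$ such *patterns*. For a given pattern, the staircases have $M$ scalar entries in these positions, where

$$
M\le2m(k-1)a<m^2,
$$

because $m=2ak$.

**Claim 4.3.** *Fix values of these $M$ entries for which (6) fails for every pair $l,l'$. Then the data satisfying (5) form a variety of dimension at most $T-m^2$.*

*Proof.* We find a monomial order in which the $m^2$ equations have pairwise coprime leading monomials. Let $L=2h^2$. For $\mu\in[h]$, assign the weights

$$
\operatorname{wt}\big((b_{j_l})_\mu\big)=L(m+1-l)-(\mu-2l)^2,
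$$

$$
\operatorname{wt}\big((c_{i_{l'}e})_\mu\big)=L(m+1-l')-(\mu-2l')^2 .
$$

Give weight zero to all other variables. All weights are nonnegative. Order monomials by weight, and break ties lexicographically.

Consider equation $(l,l')$ of (5). Its monomials have the form $(b_j)_\mu(c_{ie})_\mu$. Those with $j=j_l$ and $i=i_{l'}$ have weight greater than $L(2m+1-l-l')$.

Every other index $j$ that occurs is a later pivot or is not a pivot, so $\operatorname{wt}((b_j)_\mu)\le L(m-l)$. The analogous statement holds for $i$. Hence all remaining monomials have weight at most $L(2m+1-l-l')$.

Since (6) fails, there is an $e$ for which the monomials $(b_{j_l})_\mu(c_{i_{l'}e})_\mu$ have a nonzero coefficient, and this coefficient does not depend on $\mu$. The expression $(\mu-2l)^2+(\mu-2l')^2$ has its unique minimum at $\mu=l+l'\in[h]$. So the leading monomial is

$$
(b_{j_l})_{l+l'}\,(c_{i_{l'}e})_{l+l'}
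$$

for some $e$. Either factor determines the pair $(l,l')$, so these $m^2$ monomials are pairwise coprime. Their common zero set therefore has dimension $T-m^2$.

A homogeneous ideal and its initial ideal define varieties of the same dimension [6, Chapter 9]. The claim follows. ∎

Now let $Z\subseteq\mathbb C^T\times\mathbb C^M$ be the variety defined by (5) for the fixed pattern. Let $Z^\circ\subseteq Z$ be the open subset on which (6) fails for all $l,l'$. By Claim 4.3, every irreducible component of $Z$ that meets $Z^\circ$ has dimension at most $T-m^2+M<T$.

We use three standard facts about degrees [10]:

- By Bézout's inequality, the degrees of the components of $Z$ sum to at most $4^{m^2}$, since $Z$ is cut out by $m^2$ equations of degree at most four.
- Taking the closure of a linear projection does not increase the degree.
- A proper irreducible subvariety of $\mathbb C^T$ lies in a hypersurface of no larger degree.

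It follows that a nonzero polynomial of degree at most $4^{m^2}$ vanishes on the projection of $Z^\circ$ to $\mathbb C^T$. All data that are not good lie in this projection for some pattern. Multiplying the polynomials for all patterns proves the lemma. ∎

## 5. Dimension Five

We now prove Theorem 3.2. The small nested polytope is a join of two polygons. A rational replacement must either spend a vertex or a facet on each of $t^2$ contact points, or determine a rational solution of $(y-1)^2=2$.

### 5.1. Two Polygons

Let $\theta=1+\sqrt2$, so that $\theta-\theta^{-1}=2$. Choose convex polygons $G,G'\subseteq\mathbb R^2$ whose vertices, in cyclic order, are

$$
G:\ \ell_0,\dots,\ell_{t+1},\ \theta\tilde\ell_0,\dots,\theta\tilde\ell_{t+1},
\qquad
G':\ \ell'_0,\dots,\ell'_{t+1},\ \theta^{-1}\tilde\ell'_0,\dots,\theta^{-1}\tilde\ell'_{t+1},
$$

where $\ell_i,\tilde\ell_i,\ell'_i,\tilde\ell'_i\in\mathbb Q^2$. Each polygon thus has two runs of $t+2$ vertices. We require that the origin is interior to $G$, and that it strictly violates the inequality of every edge of $G'$ within a run.

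Such polygons exist. For $G$, start with a regular polygon centred at the origin. For $G'$, start with points $(s,1+s^2)$, where $0<s<1$, listed by increasing $s$. The requirements are open conditions, so we can perturb the vertices into the dense sets $\mathbb Q^2$, $\theta\mathbb Q^2$, and $\theta^{-1}\mathbb Q^2$.

For $0\le i\le t$, the edges joining vertices $i$ and $i+1$ of the four runs have inequalities

$$
\langle\varphi_i,x\rangle\ge-2,\qquad
\theta^{-1}\langle\tilde\varphi_i,x\rangle\ge-2,\qquad
\langle\varphi'_i,x\rangle\ge2,\qquad
\theta\langle\tilde\varphi'_i,x\rangle\ge2,
$$

with rational vectors $\varphi_i,\tilde\varphi_i,\varphi'_i,\tilde\varphi'_i$.

In $\mathbb R^6=\mathbb R^2\times\mathbb R^2\times\mathbb R\times\mathbb R$, let

$$
J=\operatorname{cone}\Big(\{(x,0,\theta,1):x\in G\}\ \cup\ \{(0,x,-\theta^{-1},-1):x\in G'\}\Big).
$$

This is the sum of two cones over polygons, lying in complementary subspaces. It therefore has $4t+8$ extreme rays and $4t+8$ facets, and it is defined over $\mathbb Q(\sqrt2)$.

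Consider the following rational lines, each with a distinguished parameter value.

| First family | Value of $y$ | Second family | Value of $y$ |
|---|---|---|---|
| $v_i(y)=(\ell_i,0,y,1)$ | $\theta$ | $\tilde v_i(y)=(\tilde\ell_i,0,1,y)$ | $\theta^{-1}$ |
| $v'_j(y)=(0,\ell'_j,-y,-1)$ | $\theta^{-1}$ | $\tilde v'_j(y)=(0,\tilde\ell'_j,-1,-y)$ | $\theta$ |
| $f_i(y)=(\varphi_i,0,1,-y)$ | $\theta^{-1}$ | $\tilde f_i(y)=(\tilde\varphi_i,0,y,-1)$ | $\theta$ |
| $f'_j(y)=(0,\varphi'_j,-1,y)$ | $\theta$ | $\tilde f'_j(y)=(0,\tilde\varphi'_j,-y,1)$ | $\theta^{-1}$ |

We omit the argument when it takes the distinguished value. The vectors in the first two rows then span the extreme rays of $J$. Those in the last two rows are the facet normals belonging to the edges above. For each of these vectors, the subspace $U(\cdot)$ is the plane spanned by its line.

The following sums are rational:

$$
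p_{ij}=v_i+v'_j=(\ell_i,\ell'_j,2,0),\qquad
p^*_{ij}=f_i+f'_j=(\varphi_i,\varphi'_j,0,2),
$$

$$
\tilde p_{ij}=\tilde v_i+\tilde v'_j=(\tilde\ell_i,\tilde\ell'_j,0,-2),\qquad
\tilde p^*_{ij}=\tilde f_i+\tilde f'_j=(\tilde\varphi_i,\tilde\varphi'_j,2,0).
$$

They satisfy $\langle p^*_{ij},p_{ij}\rangle=\langle\tilde p^*_{ij},\tilde p_{ij}\rangle=0$.

Let $P$ be a thickening of $J$ with respect to all $p^*_{ij}$ and $\tilde p^*_{ij}$. Let $R$ be the dual of a thickening of $J^*$ with respect to all $p_{ij}$ and $\tilde p_{ij}$. These cones are rational, full-dimensional, and pointed, and $R\subseteq J\subseteq P$. Moreover, $p_{ij},\tilde p_{ij}\in R$ and $p^*_{ij},\tilde p^*_{ij}\in P^*$.

### 5.2. Excluding Small Rational Cones

Suppose that $K$ is a rational nested cone of size less than $t^2/2$.

**Claim 5.1.** *There are $i,j\in[t]$ and $y\in\mathbb Q$ such that*

$$
v_i(y),\ v'_j(y-2)\in K,\qquad f_i(y-2),\ f'_j(y)\in K^*.
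$$

*There are also $i',j'\in[t]$ and $\tilde y\in\mathbb Q$ such that*

$$
\tilde v_{i'}(\tilde y),\ \tilde v'_{j'}(\tilde y+2)\in K,\qquad
\tilde f_{i'}(\tilde y+2),\ \tilde f'_{j'}(\tilde y)\in K^*.
$$

*Proof.* For $i,j\in[t]$, the vector $p^*_{ij}+p^*_{i-1,j-1}$ vanishes on exactly two extreme rays of $J$, those through $v_i$ and $v'_j$. By Lemma 2.1, it cuts out the face

$$
F_{ij}=C(v_i)+C(v'_j)
$$

of $P$. This face contains $p_{ij}$.

Call a ray *mixed for $(i,j)$* if it lies in $F_{ij}$ but in neither summand. A vector of $P^*$ that vanishes on such a ray vanishes at a nonzero point of each summand. By Lemma 2.1, the ray therefore lies in no other face $F_{i''j''}$. So each ray is mixed for at most one pair.

Dually, $p_{ij}+p_{i+1,j+1}$ cuts out the face $C(f_i)+C(f'_j)$ of $R^*$, and this face contains $p^*_{ij}$. Define mixed rays of $R^*$ in the same way. Again, each is mixed for at most one pair.

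The cones $K$ and $K^*$ have fewer than $t^2$ extreme rays in total. Hence there is a pair $(i,j)$ for which none of these rays is mixed.

Write $p_{ij}$ as a sum of rational vectors on extreme rays of $K$. All summands lie in $F_{ij}$, so each lies in $C(v_i)$ or in $C(v'_j)$. Grouping them gives $p_{ij}=x+x'$, with rational $x\in K\cap U(v_i)$ and $x'\in K\cap U(v'_j)$. Since $\ell_i$ and $\ell'_j$ are nonzero, comparing coordinates gives

$$
x=v_i(y),\qquad x'=v'_j(y-2)
$$

for some $y\in\mathbb Q$.

In the same way, $p^*_{ij}=f_i(z-2)+f'_j(z)$ for some $z$, with both terms in $K^*$. By (1),

$$
0=\langle f'_j(z),v_i(y)\rangle=z-y .
$$

This proves the first statement.

For the second family, the same argument gives decompositions

$$
\tilde p_{i'j'}=\tilde v_{i'}(\tilde y)+\tilde v'_{j'}(\tilde y+2),\qquad
\tilde p^*_{i'j'}=\tilde f_{i'}(\tilde z+2)+\tilde f'_{j'}(\tilde z),
$$

and $0=\langle\tilde f'_{j'}(\tilde z),\tilde v_{i'}(\tilde y)\rangle=\tilde y-\tilde z$. ∎

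*Proof of Theorem 3.2.* The cone $J$ gives the upper bound. For the lower bound, pair the vectors of Claim 5.1 across the two families:

$$
0\le\langle f'_j(y),\tilde v_{i'}(\tilde y)\rangle=y\tilde y-1,
\qquad
0\le\langle\tilde f'_{j'}(\tilde y),v_i(y)\rangle=1-y\tilde y,
$$

$$
0\le\langle f_i(y-2),\tilde v'_{j'}(\tilde y+2)\rangle=(y-2)(\tilde y+2)-1,
$$

$$
0\le\langle\tilde f_{i'}(\tilde y+2),v'_j(y-2)\rangle=1-(y-2)(\tilde y+2).
$$

Thus $y\tilde y=(y-2)(\tilde y+2)=1$. It follows that $\tilde y=y-2$, and then $(y-1)^2=2$. This contradicts $y\in\mathbb Q$. ∎

## 6. Conclusions

The irrationality found in [3, 4] costs at most a factor of two when vertices or facets are counted separately. When both are counted, the same number $\sqrt2$ can save an exponential factor. In dimension five it can save as much as the Upper Bound Theorem allows.

Several questions remain open. In dimension three, Proposition 2.2 gives a linear bound, so dimension four is the only one in which we do not know whether the cost is linear. (Taking pyramids extends Theorem 3.2 to higher dimensions.) We have not optimized the constant $176$, and the exact exponent in fixed dimension $d\ge6$ is unknown. For nested simplices with arbitrary real coordinates, the worst case lies between $2^{\Omega(d)}$ and $d^{O(d)}$.

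Finally, our high-dimensional instances have short descriptions by the facets of $R$ and the vertices of $P$. The reduction to restricted NMF uses the opposite descriptions, which are exponentially long here. We do not know whether the gap can be superpolynomial in the length of those descriptions.

## Appendix A. Universality and Hardness of Approximation

We prove Corollary 3.4 by encoding polynomial equations as bilinear systems.

**Lemma A.1.** *Given integer polynomial equations and a box with rational endpoints, one can compute an admissible system $\Phi$ with the following property. For every $\mathbb F$, the system is solvable over $\mathbb F$ if and only if the equations have a solution over $\mathbb F$ in the box. For quadratic equations the computation takes polynomial time.*

*Proof.* Rescale the box to the unit cube. By introducing variables for products, which again lie in $[0,1]$, we may assume that all equations have degree at most two. Let $s$ be the number of variables.

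Let $\xi$ and $\eta$ have coordinates indexed by $0,1,\dots,s,\bar1,\dots,\bar s$. Impose

$$
\eta_\alpha\xi_\beta=\eta_\beta\xi_\alpha\quad\text{for all }\alpha,\beta,
\qquad
\Big(\sum_\beta\eta_\beta\Big)(\xi_i+\xi_{\bar\imath}-\xi_0)=0\quad\text{for all }i\in[s].
$$

For nonzero nonnegative vectors, these equations say that $\eta$ is proportional to $\xi$ and that $\xi_i+\xi_{\bar\imath}=\xi_0>0$. Thus $x_i=\xi_i/\xi_0$ ranges over $\mathbb F\cap[0,1]$. Homogenize each given equation to degree two, and replace every monomial $x_ix_j$ by $\eta_i\xi_j$.

Admissibility can be tested by linear programming. If the system is not admissible, then it has no real solution. In that case replace it by

$$
\eta_1\xi_2=\eta_2\xi_1=\eta_1\xi_1-\eta_2\xi_2=0 .
$$

This system is admissible, with $X$ the identity matrix. It is unsolvable, because the rank-one matrix $\eta\xi^\top$ cannot be a multiple of the $2\times2$ identity. ∎

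*Proof of Corollary 3.4.* Use Proposition 3.3 with $(g,t)=(4,2)$ and $N=2am$. Then

$$
d=\big(16a(2q+1)+4a^2\big)\,k .
$$

*Part 1.* Apply Lemma A.1 to the minimal polynomial of $\gamma$ and a rational interval that contains $\gamma$ and no other root.

*Part 2.* It is $\exists\mathbb R$-hard to decide whether equations of the forms $x=1$, $x+y=z$, and $xy=1$ have a common solution with all variables in $[1/2,2]$; see [1]. Apply Lemma A.1 to such equations. Choose $k$ polynomially large in $a$ and $q$ so that $2^k\ge2^{d^{1-\varepsilon}}(d+1)$.

Choose the entries of the data independently and uniformly from $[2^B]$, where $B$ is least with $2^B\ge3\cdot4^{m^2}r^{2km}$. By Lemma 4.2 and the Schwartz–Zippel lemma, the data are good with probability at least $2/3$. The generators (P1)–(P3), the inequalities (4), and the vector $\kappa$ can be written down in polynomial time.

The inclusion $R\subseteq P$ holds for every choice of data. So does the existence of a nested simplex when $\Phi$ is solvable. When $\Phi$ is unsolvable, good data give the required lower bound.

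*Part 3.* Let $f(x_1,\dots,x_s)$ be an integer polynomial, with homogenization $\hat f(x_0,\dots,x_s)$. Adapting a classical device for making Diophantine equations homogeneous (cf. [11]), consider

$$
\hat f(x_0,\dots,x_s)=0,\qquad x_0^2+2y^2=1,
$$

with all variables in $[-1,1]$.

A rational solution has $x_0\ne0$, so it yields a rational zero of $f$. Conversely, rational points are dense on the ellipse $x_0^2+2y^2=1$. Hence $x_0$ can be chosen nonzero and small enough to scale any rational zero of $f$ into the box.

Apply Lemma A.1, and choose $k$ as in part 2. Goodness of given data is a first-order statement over $\mathbb C$ and is therefore decidable. By Lemma 4.2, an exhaustive search finds good integer data. Proposition 3.3 with $\mathbb F=\mathbb Q$ completes the reduction. ∎
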